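\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\GG{\mathcal{G}}
\def\eps{\varepsilon}
\def\HS{\mathrm{HS}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Shallow Networks for Arbitrage-Free Time Values:\\
Worst-Case Rates and the Cost of the Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many hidden units a shallow network needs to approximate the time value of European calls when no pricing model is assumed. The targets are all arbitrage-free surfaces, in forward moneyness and maturity, that obey a fixed moment bound of order $p>3/2$. For the logistic, ReLU and similar activations, $N$ units give an $L^2$ error $O(N^{-5/12})$ on $\RR\times[0,1]$, and $O(N^{-5/8})$ on a bounded range of moneyness. For ReLU, the worst-case order $N^{-5/12}$ is exact with no restriction on the weights. For polynomially bounded weights, both exponents are optimal for all these activations, and accuracy near the money conflicts with accuracy in the tail. In the worst case, and up to factors $N^{\eps}$, an error $\delta$ between the two rates on the bounded range forces an error $\delta^{-1/5}N^{-1/2}$ outside it. This trade-off is attained.
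\end{abstract}

\section{Introduction}
Option pricing by neural networks goes back to Hutchinson, Lo and Poggio \cite{HLP}, who wanted a method that does not depend on the assumptions of Black and Scholes \cite{BS}. Their network maps moneyness and time to maturity to the call price divided by the strike. Qu and Wang \cite{QW} observed that this decision function is unbounded, and replaced it with the time value. They proved that the Black-Scholes time value is square integrable and that shallow logistic networks are dense in $L^2(\Omega)$, where $\Omega=\RR\times[0,1]$. They suggested that this expressivity on the entire domain helps a network to generalize in tail events.

A density theorem leaves three questions open. How many hidden units suffice when the model is unknown? How many of them are spent on the tails? Does a good fit near the money go together with a good fit in the tails? We answer these questions in the worst case over arbitrage-free markets.

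We use undiscounted prices and the forward moneyness $s$, the forward price divided by the strike. This removes interest rates and dividends. Suppose that the underlying at maturity $\tau$ equals its forward price times $Z_\tau$, where $Z$ is a positive martingale with $Z_0=1$. Under the measure with density $Z_1$, the process $X=1/Z$ is a martingale. In terms of this measure, the normalized call price and its time value are
\begin{equation}\label{defg}
f(s,\tau)=\EE(s-X_\tau)^+,\qquad g(s,\tau)=f(s,\tau)-(s-1)^+ .
\end{equation}
Fix $p>3/2$ and $M\ge 2^p$. Let $\GG$ be the set of all functions $g$ of the form (\ref{defg}) on $\Omega$ such that
\[
X_\tau\ge0,\qquad \EE X_\tau=1,\qquad f \text{ is nondecreasing in }\tau,\qquad \EE X_1^p\le M .
\]
The first three conditions express absence of static arbitrage. By Kellerer's theorem \cite{Kellerer}, any such laws are the marginals of a martingale. Local and stochastic volatility, jumps, and atoms are all allowed. Some moment condition is needed: with a moment of order less than $3/2$, $g$ need not be square integrable.

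Let $\Sigma_N(\phi)$ be the set of networks
\[
F(s,\tau)=\sum_{j=1}^N\alpha_j\,\phi(a_js+b_j\tau+\theta_j).
\]
Let $\Sigma_N^\gamma(\phi)$ consist of those whose parameters are all at most $N^\gamma$ in absolute value. We use two conditions on the activation.
\begin{itemize}
\item[(H1)] Some finite sum $\psi(z)=\sum_i\alpha_i\phi(a_iz+\theta_i)$ is even, nonzero and Lipschitz, with $|\psi(z)|+|\psi'(z)|\le C(1+|z|)^{-2}$.
\item[(H2)] $\phi$ is continuous, smooth on $\RR\setminus\{0\}$, and $|z^k\phi^{(k)}(z)|\le C_k(1+|z|)$ for all $k\ge0$ and $z\neq0$.
\end{itemize}
Both hold for the logistic function and $\tanh$, with $\psi$ a centered first difference. Both hold for ReLU and softplus, with $\psi$ a centered second difference. Write $\Omega_W=[0,W]\times[0,1]$. Our results are as follows.
\begin{enumerate}
\item Under (H1), every $g\in\GG$ is within $CN^{-5/12}$ of $\Sigma_N(\phi)$ in $L^2(\Omega)$, and polynomially bounded weights suffice (Theorem \ref{upper}).
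\item For ReLU this worst-case order is exact, whatever the weights. For the logistic function it is exact up to a logarithm when the output weights are polynomially bounded (Theorem \ref{strip}).
\item Assume (H1), (H2) and polynomially bounded weights. For $2\le W\le\infty$, the worst-case error on $\Omega_W$ is
\[
\min\{(W/N)^{5/8},\,N^{-5/12}\}
\]
up to a factor $N^\eps$ (Corollary \ref{summary}). Thus accuracy $\delta$ costs about $\delta^{-8/5}$ units near the money and about $\delta^{-12/5}$ units on the entire domain.
\item Under the same assumptions, require an error of at most $\delta$ on $\Omega_2$, where $CN^{-5/8}\le\delta\le N^{-5/12-\eps}$. The least error on the entire domain is then, in the worst case,
\[
\delta^{-1/5}N^{-1/2}
\]
up to a factor $N^\eps$ (Corollary \ref{summary}). It increases as $\delta$ decreases.
\end{enumerate}
The last statement involves no noise and no sampling. At a fixed width, a better fit near the money can force a worse fit in the tail.

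Section \ref{related} reviews earlier work, and Section \ref{test} introduces the surfaces used in the lower bounds. Section \ref{regularity} derives regularity from absence of arbitrage. Section \ref{approx} proves the upper bounds, and Section \ref{lower} proves the lower bounds.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.15}
\caption{Notations}
\centering
\begin{tabular}{ll}
$s,\ \tau$ & Forward moneyness, time to maturity\\
$\Omega,\ \Omega_W,\ \Omega_\infty$ & $\RR\times[0,1]$,\ \ $[0,W]\times[0,1]$,\ \ $[0,\infty)\times[0,1]$\\
$\|u\|_U$ & Norm of $u$ in $L^2(U)$, with Lebesgue measure\\
$\widehat u$ & Fourier transform, $\widehat u(\xi)=\int u(x)e^{-i\langle\xi,x\rangle}dx$\\
$1_U$ & Indicator function of $U$\\
$\|\cdot\|_{\HS},\ \|\cdot\|_{\rm op}$ & Hilbert-Schmidt norm, operator norm\\
$c,\ C,\ \lesssim$ & Constants that depend only on $p,M,\phi$ and, where present, $\gamma,\eps$
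\end{tabular}
\end{table}

\section{Related work}\label{related}
Option pricing networks are surveyed in \cite{RufWang}. One line of work builds absence of arbitrage into the architecture or the loss \cite{Dugas,Ackerer,AFNO}. We impose it on the target only. Another line proves approximation rates for deep networks in specified models, such as Black-Scholes and exponential L\'evy models \cite{Grohs,Elbrachter,Gonon}. We know of no earlier sharp rate for shallow networks over arbitrage-free surfaces, even on a bounded domain.

On unbounded domains, Wang and Qu \cite{WQ} extended the density theorem of \cite{QW} to other activations and dimensions. Uniform approximation is treated in \cite{Nuland}, and rates in weighted norms are given in \cite{Neufeld,Abdeljawad}. The closest quantitative result in an unweighted norm is that of Nguyen et al.\ \cite{Nguyen}. They treat Sobolev classes on $\RR^d$ with two hidden layers, and prove sharpness within a dictionary of tent functions. Their loss of rate on the whole space disappears for targets with a common compact support. Ours occurs for targets supported in $\Omega_2$, and comes from the ridge structure of the network. Isotropic results on bounded domains, such as the rate $N^{-r/2}$ for $H^r$ in the plane \cite{Petrushev}, give no more than $N^{-1/4}$ here, because a surface in $\GG$ may jump in $\tau$.

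Several of our tools are known. The upper bound uses the ridgelet representation of Murata \cite{Murata} and Cand\`es \cite{Candes}, and the sampling argument of Maurey and Barron \cite{Barron} in the stratified form of Makovoz \cite{Makovoz}. The integration by parts in Lemma \ref{convex} is related to Lowther's calculus for functions that are convex in space and monotone in time \cite{Lowther}. The first lower bound uses Kronecker's observation that exponential sums give Hankel operators of finite rank \cite{Peller}. The second uses test functions localized in direction and bias. Y.~Wang \cite{YWang} uses such functions for Besov classes under a fixed budget on the output weights. To keep them inside the domain we use Blaschke products, as in the classical theory of M\"untz systems.

\section{Test surfaces}\label{test}
The lower bounds use explicit surfaces that imitate the alternation between even and odd nodes in a binomial tree \cite{CRR}. Fix $\chi_0\in C_c^\infty(1/2,3/2)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[3/4,5/4]$. For an integer $R\ge6$, let $m$ run over the integers in $[R^2/3,R^2/2]$, and put
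\[
\tau_m=\frac{m}{R^2},\qquad q_m(s)=\chi_0(s)\bigl(1+(-1)^m\cos Rs\bigr),\qquad
U_R(s,\tau)=R^{-2}\sum_m q_m(s)1_{\{\tau\ge\tau_m\}} .
\]
Let $G(s)=s^2/4-(s-1)^+$ on $[0,2]$, and $G=0$ elsewhere. This is the time value for the uniform law on $(0,2)$.

\begin{lemma}\label{example}
There is $c_0>0$ such that $g_R:=G+c_0U_R$ belongs to $\GG$ for all $R$. It vanishes on $\Omega\setminus\Omega_2$.
\end{lemma}
\begin{IEEEproof}
For each $\tau$ we have $U_R=\chi_0(s)(\alpha+\alpha'R^{-2}\cos Rs)$ with $|\alpha|,|\alpha'|\le1$. Hence we can choose $c_0$, independent of $R$, with $c_0|\partial_s^2U_R|\le1/2$. Then $f=g_R+(s-1)^+$ is convex in $s$, equals $0$ for $s\le0$, and equals $s-1$ for $s\ge2$. So $f=\EE(s-X_\tau)^+$, where $X_\tau$ has density $\partial_s^2f$ on $(0,2)$ and mean one. Finally, $f$ is nondecreasing in $\tau$ because $q_m\ge0$.
\end{IEEEproof}

\section{Regularity of arbitrage-free surfaces}\label{regularity}
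Let $D_hu(x,\tau)=u(x,\tau+h)-u(x,\tau)$. We call a function $u$ on $\RR^2$ \emph{regular}, with constant $A$, if it is supported in $[-8,8]\times[0,1]$, each $\partial_x^2u(\cdot,\tau)$ is a measure of total variation at most $A$, and
\begin{equation}\label{reg}
\|D_hu\|_{L^1(\RR^2)}+\|\partial_xD_hu\|_{\RR^2}^2\le A|h|\qquad(h\in\RR).
\end{equation}
In particular, $u$ and $\partial_xu$ are bounded in terms of $A$. The second term of (\ref{reg}) is the important one. Its bound uses convexity and monotonicity together.

\begin{lemma}\label{convex}
Let $I$ be an open interval, and let $\chi\in C_c^\infty(I)$ be supported in $[-8,8]$. Let $v$ be bounded on $I\times[0,1]$, convex in $x$ and nondecreasing in $\tau$. Then $\chi v$, extended by zero, is regular. Its constant depends only on $I$, $\chi$ and $\sup|v|$.
\end{lemma}
\begin{IEEEproof}
Let $I'\subset I$ be a compact interval containing the support of $\chi$. By convexity, $v_x$ and the mass of $v_{xx}(\cdot,\tau)$ are uniformly bounded on $I'$. This gives the bound on $\partial_x^2(\chi v)$.

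For $0\le t<t'\le1$, put $d=v(\cdot,t')-v(\cdot,t)\ge0$. Testing the positive measure $v_{xx}(\cdot,t')$ against $\chi^2d\ge0$ gives $\int(\chi^2d)'\,v_x(\cdot,t')\,dx\le0$. Since
\[
2d'\,v_x(\cdot,t')=(d')^2+v_x(\cdot,t')^2-v_x(\cdot,t)^2,
\]
we obtain
\[
\int\chi^2(d')^2dx\le\int\chi^2\bigl(v_x(\cdot,t)^2-v_x(\cdot,t')^2\bigr)dx+C\int_{I'}d\,dx .
\]
Therefore $\|\chi d\|_{L^1}+\|(\chi d)'\|_\RR^2\le\Gamma(t')-\Gamma(t)$, where
\[
\Gamma(t)=C'\int_{I'}v(x,t)\,dx-2\int\chi^2v_x(x,t)^2dx
\]
is bounded. For $0<h<1$ we have $\int_0^{1-h}(\Gamma(t+h)-\Gamma(t))\,dt\le2h\sup|\Gamma|$. The times at which exactly one of $t$ and $t+h$ lies in $[0,1]$ contribute $O(h)$. This proves (\ref{reg}) for $0<h<1$, and the other values of $h$ follow at once.
\end{IEEEproof}

\begin{proposition}\label{decomp}
Every $g\in\GG$ can be written as $g(s,\tau)=\sum_{k\ge0}2^{k(1-p)}u_k(2^{-k}s,\tau)$, where the $u_k$ are regular with a constant that depends only on $M$.
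\end{proposition}
\begin{IEEEproof}
Take $\chi\in C_c^\infty(-8,8)$ equal to $1$ on $[-4,4]$. The function $u_0=\chi f-\chi\cdot(s-1)^+$ is regular, by Lemma \ref{convex} applied to each term. For $k\ge1$, put
\[
u_k(x,\tau)=(\chi(x)-\chi(2x))\,v_k(x,\tau),\qquad v_k(x,\tau)=2^{k(p-1)}g(2^kx,\tau).
\]
Since $g=0$ for $s\le0$, $u_k$ is supported in $2\le x\le8$. For $s\ge1$ we have $g(s,\tau)=\EE(X_\tau-s)^+\le\EE(X_1-s)^+\le Ms^{1-p}$. So on $(1,9)\times[0,1]$ the function $v_k$ is convex in $x$, nondecreasing in $\tau$, and between $0$ and $M$. Lemma \ref{convex} applies, and the sum telescopes to $g$.
\end{IEEEproof}

From now on, regular functions have the constant given by this proposition. Put $I_1=[-1,1]$, and $I_B=\{b:B/2<|b|\le B\}$ for $B=2,4,8,\dots$.

\begin{lemma}\label{energy}
Let $u$ be regular, let $R>0$, and suppose that $|\mu(\xi)|\lesssim\min(\xi^2,1)$. Then
\[
\iint_{\omega/\xi\in I_B}|\mu(\xi/R)|^2\,|\widehat u(\xi,\omega)|^2\,d\xi\,d\omega\lesssim R^{-3}B^{-1}.
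\]
\end{lemma}
\begin{IEEEproof}
It suffices to bound the integral of $|\widehat u|^2$ over $\{r\le|\xi|\le2r,\ \omega/\xi\in I_B\}$ by $Cr^{-3}B^{-1}$, and then to sum over $r\in2^\ZZ R$. For $B=1$, use Plancherel's theorem in $\tau$ and the fact that the Fourier transform of $u(\cdot,\tau)$ is $O(\xi^{-2})$. For $B\ge2$, the region lies in $|\omega|\ge\Lambda:=Br/2$. There the mean of $|e^{i\omega h}-1|^2$ over $0\le h\le2/\Lambda$ is at least $1$. Hence (\ref{reg}) gives $\iint_{|\omega|\ge\Lambda}\xi^2|\widehat u|^2\lesssim1/\Lambda$, as required.
\end{IEEEproof}

\section{Approximation rates in $L^2(\RR\times[0,1])$}\label{approx}
In this section $\phi$ satisfies (H1). We call
\[
\psi_{a,b,y}(x,\tau)=\psi\bigl(a(x-b\tau-y)\bigr)
\]
an \emph{atom}. It is a network with a fixed number of units. We first split a regular function according to the scale $a$ and the slope $b$.

\begin{lemma}\label{blocks}
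Every regular $u$ is an unconditionally convergent sum $\sum u_{R,B}$ in $L^2(\RR^2)$, over $R\in2^\ZZ$ and $B=1,2,4,\dots$, where
\[
u_{R,B}=\int_R^{2R}\!\!\int_{I_B}\int_{|y|\le C(B+1/R)}w(a,b,y)\,\psi_{a,b,y}\,dy\,db\,da .
\]
If $V_{R,B}$ denotes the integral of $|w|$ over the same region, then
\begin{equation}\label{blockbounds}
\|u_{R,B}\|_{\RR^2}^2\lesssim R^{-3}B^{-1},\qquad V_{R,B}^2\lesssim\min(R^2,B).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\psi''$ is a nonzero even distribution, there is a real even $\zeta\in C_c^\infty(\RR)$ such that $\kappa=\zeta^{(4)}$ satisfies
\[
\int_0^\infty\widehat\psi(t)\widehat\kappa(t)\,t^{-2}dt=-\pi\int\psi\zeta''=\frac1{2\pi}.
\]
Define
\[
T_b(y)=\int u(y+b\tau,\tau)\,d\tau,\qquad w(a,b,y)=a^2\int\kappa(ah)\,T_b(y-h)\,dh .
\]
Then $w$ has the stated support in $y$, and its Fourier transform in $y$ is $a\widehat\kappa(\xi/a)\widehat u(\xi,-b\xi)$. Fourier inversion and the substitution $\omega=-b\xi$ give
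\[
\widehat{u_{R,B}}(\xi,\omega)=\mu(\xi/R)\,1_{\{\omega/\xi\in I_B\}}\,\widehat u(\xi,\omega),\qquad
\mu(\xi)=\frac{2\pi}{|\xi|}\int_1^2(\widehat\psi\widehat\kappa)(\xi/a)\,da .
\]
Here $|\mu(\xi)|\lesssim\min(|\xi|^3,|\xi|^{-1})$, and $\sum_R\mu(\xi/R)=1$ for $\xi\ne0$. This proves the decomposition. Lemma \ref{energy} gives the first bound in (\ref{blockbounds}).

Translating $T_b$ by $h$ amounts to translating $u$ by $h$ in $x$, or by $-h/b$ in $\tau$. So $\|T_b(\cdot-h)-T_b\|_{L^1}\lesssim|h|/B$ for $b\in I_B$. As $\int\kappa=0$, we get $\int|w|\,dy\lesssim1/B$, and hence $V_{R,B}\lesssim R$. This completes the proof if $R<1$.

For $R\ge1$ and $R\le a\le2R$, Lemma \ref{energy} with the multiplier $|\xi|^{-1/2}\widehat\kappa(\xi)$ gives
\[
\int_{I_B}\int|w|^2dy\,db=\frac{a^2}{2\pi}\iint_{\omega/\xi\in I_B}|\widehat\kappa(\xi/a)|^2\,|\widehat u|^2\,\frac{d\xi\,d\omega}{|\xi|}\lesssim R^{-2}B^{-1}.
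\]
The support in $(b,y)$ has area $O(B^2)$. By the Cauchy-Schwarz inequality, $V_{R,B}\lesssim R\cdot B\cdot R^{-1}B^{-1/2}=B^{1/2}$.
\end{IEEEproof}

\begin{lemma}\label{sampling}
Let $n>0$ and $W\ge1$ be real. Put $\bar R=\max(R,1)$ and $D=\bar R^2BW$. There is a combination $F$ of at most $2n$ atoms, with network parameters $O(\bar RB)$, such that
\begin{align}
\|u_{R,B}-F\|_\Omega^2&\lesssim\frac{\min(R^2,B)}{Rn},\label{s1}\\
\|u_{R,B}-F\|_{\Omega_W}^2&\lesssim\frac{W\min(R^2,B)}{RBn}\,\min\{1,(D/n)^{2/3}\}.\label{s2}
\end{align}
\end{lemma}
\begin{IEEEproof}
The atoms in $u_{R,B}$ have squared norm $O(1/R)$ on $\Omega$. On $\Omega_W$ their squared norm is $O(W/(RB))$; for $B\ge2$, integrate in $\tau$ first. So $F=0$ works if $n<1$, and we may assume that $n$ is a positive integer.

We first partition the parameter region. For $B\ge2$, write the atom as $\psi(a'(b'x-\tau-y'))$ with $a'=ab$, $b'=1/b$ and $y'=y/b$. For each sign of $a'$, use the coordinates $(\log|a'|,\,RBWb',\,RBy')$. For $B=1$, use $(\log a,\,Rb,\,Ry)$. The coordinates lie in at most two boxes with sides $O(1)$, $O(\bar RW)$ and $O(\bar RB)$.

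On $\Omega_W$, the derivative of the atom in each coordinate is at most $C(1+|z|)|\psi'(z)|$, where $z$ is the argument of $\psi$. By (H1), the map from each box to $L^2(\Omega_W)$ is therefore Lipschitz with constant $C(W/(RB))^{1/2}$. If $n\ge CD$, cut the boxes into at most $n$ cells of side $O((D/n)^{1/3})$. Otherwise use a single cell. In either case, the atoms of a cell form a set of squared diameter
\[
O\Bigl(\frac W{RB}\min\{1,(D/n)^{2/3}\}\Bigr)\ \text{ in }L^2(\Omega_W),\qquad O(1/R)\ \text{ in }L^2(\Omega).
\]

Let $V=V_{R,B}$, and let $V_l$ be the integral of $|w|$ over the $l$th cell. If $V_l>0$, draw $n_l=\lceil nV_l/V\rceil$ independent atoms from that cell with density $|w|/V_l$. Give each the coefficient $\operatorname{sgn}(w)V_l/n_l$. The sum $F$ has at most $2n$ terms and expectation $u_{R,B}$. In either norm, its variance is at most $\sum_lV_l^2/n_l\le V^2/n$ times the largest squared diameter. By Markov's inequality and (\ref{blockbounds}), some outcome satisfies both (\ref{s1}) and (\ref{s2}). The numbers $a$, $ab$, $ay$ and $V$ are all $O(\bar RB)$.
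\end{IEEEproof}

\begin{theorem}\label{upper}
Let $\phi$ satisfy (H1). There are constants $C$ and $\gamma_0$ with the following property. For all $g\in\GG$, $N\ge2$ and $1\le W\le N^{1/3}$, some $F\in\Sigma_N^{\gamma_0}(\phi)$ satisfies both
\[
\|F-g\|_{\Omega_W}\le C(W/N)^{5/8}\qquad\text{and}\qquad\|F-g\|_\Omega\le CW^{-1/8}N^{-3/8}.
\]
In particular, the choice $W=N^{1/3}$ gives $\|F-g\|_\Omega\le CN^{-5/12}$.
\end{theorem}
\begin{IEEEproof}
We first treat a regular $u$, with arbitrary real $N>0$ and $W\ge1$. We claim that some combination $F$ of $O(N)$ atoms satisfies
\begin{equation}\label{claim}
\|u-F\|_{\Omega_W}\lesssim(W/N)^{5/8},\qquad\|u-F\|_\Omega\lesssim(W/N)^{5/8}+W^{-1/8}N^{-3/8}.
\end{equation}
If $N<W$, take $F=0$. Otherwise we may assume that $N=WR_*^4$, where $R_*\ge1$ is a power of two. Index the blocks by
\[
R=2^iR_*,\qquad B=2^jR_*^2,\qquad\ell=|i|+|j|,
\]
and define
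\[
e_1=\min(i,\,j-i),\qquad e_2=\min(i-j,\,-i)+\tfrac23\min(0,\,2i+j).
\]

Both functions are negative at every real point $(i,j)\ne(0,0)$ with $3i+j\le0$. For $e_1$, either $i<0$, or $i\ge0$ and $j-i<0$. For $e_2$, this is clear if $i>0$ or $j>i$. In the remaining case $j\le i\le0$, we have $e_2\le(i+2j)/3<0$. By continuity and homogeneity, there is $\eta\in(0,1/3]$ such that
\begin{equation}\label{cone}
3i+j\le\eta\ell\quad\Longrightarrow\quad e_1\le-\eta\ell\ \text{ and }\ e_2\le-\eta\ell .
\end{equation}

Discard the blocks with $3i+j>\eta\ell$. By (\ref{blockbounds}), their norms sum to at most $CR_*^{-5/2}\sum_{i,j}2^{-\eta\ell/2}\lesssim R_*^{-5/2}$. To every other block apply Lemma \ref{sampling} with $n=2^{-\eta\ell/2}N$. This uses $O(N)$ atoms in total. A block receives atoms only if $2^{\eta\ell/2}\le N$, so all parameters are $O(N^C)$.

By (\ref{s1}) and (\ref{cone}), the squared error of a retained block on $\Omega$ is at most
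\[
C\frac{R_*}N\,2^{e_1+\eta\ell/2}\le C\frac{R_*}N\,2^{-\eta\ell/2}.
\]
If $R\ge1$, then $D/N=2^{2i+j}$. By (\ref{s2}), the squared error on $\Omega_W$ is at most
\[
CR_*^{-5}\,2^{e_2+5\eta\ell/6}\le CR_*^{-5}\,2^{-\eta\ell/6}.
\]
If $R<1$, then (\ref{s2}) gives instead
\[
CRB^{-1/3}(W/n)^{5/3}=CR_*^{-5}\,R_*^{-4/3}\,2^{i-j/3+5\eta\ell/6}.
\]
Here $i<0$, and $B\ge1$ implies $R_*^{-4/3}\le\min(1,2^{2j/3})$. So $R_*^{-4/3}2^{i-j/3}\le2^{-\ell/3}$, and the same bound $CR_*^{-5}2^{-\eta\ell/6}$ holds. Summing the square roots proves (\ref{claim}), because $R_*^{-5/2}=(W/N)^{5/8}$ and $(R_*/N)^{1/2}=W^{-1/8}N^{-3/8}$.

Now decompose $g$ by Proposition \ref{decomp}, and put $\sigma=p-3/2>0$. Apply (\ref{claim}) to $u_k$, with the same $W$ and with $c2^{-\sigma k}N$ in place of $N$. Call the result $F_k$. Only finitely many $F_k$ are nonzero. For small $c$, the network $F=\sum_k2^{k(1-p)}F_k(2^{-k}s,\tau)$ has at most $N$ units. Rescaling the $k$th term multiplies $L^2$ norms by $2^{-\sigma k}$, and $s\mapsto2^{-k}s$ maps $[0,W]$ into itself. The smaller budget multiplies the bounds (\ref{claim}) by at most $C2^{5\sigma k/8}$. So the errors are summable, and (\ref{claim}) holds for $g$. Finally, $(W/N)^{5/8}\le W^{-1/8}N^{-3/8}$ when $W\le N^{1/3}$.
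\end{IEEEproof}

\section{Lower bounds and tail behavior}\label{lower}
In this section $R$ is a large integer, and $g_R$ is the surface of Lemma \ref{example}.

\subsection{The entire strip}
For $u\in L^2(\Omega)$, let $\widetilde u(\xi,\tau)$ be its Fourier transform in $s$. Put
\[
\Phi_u(\xi,v)=\xi^2\,\widetilde u(\xi,v/\xi),\qquad
\Psi_u(\xi,v)=\Phi_u(\xi,v+R^{-2})-2\Phi_u(\xi,v)+\Phi_u(\xi,v-R^{-2}).
\]
Let $Q=[0.4R,0.6R]\times[0.1R,0.3R]$. On $Q+Q$ we have $1/6\le v/\xi\le3/4$, so $\Psi_u$ is defined there. Let $K_u$ be the operator on $L^2(Q)$ with kernel $\Psi_u(z+z')$.

\begin{lemma}\label{hankel}
For all $u\in L^2(\Omega)$, we have $\|K_u\|_{\HS}\lesssim R^{7/2}\|u\|_\Omega$. There is $c_1>0$ such that $\|K_{g_R}-K\|_{\HS}\gtrsim R$ for every operator $K$ of rank at most $c_1R^6$.
\end{lemma}
\begin{IEEEproof}
We have $\|K_u\|_{\HS}^2=\int|\Psi_u|^2\,(1_Q*1_Q)$. The first claim follows from $1_Q*1_Q\lesssim R^2$, $\xi^4\lesssim R^4$, $dv=\xi\,d\tau$ and Plancherel's theorem.

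Since $G$ does not depend on $\tau$, we have $\Psi_G=0$. With $\nu=1_{[-1,0)}-1_{[0,1)}$, it follows that
\begin{equation}\label{Psi}
\Psi_{g_R}(\xi,v)=c_0(\xi/R)^2\sum_m\widehat{q_m}(\xi)\,\nu\bigl(R^2(v-\tau_m\xi)\bigr),
\end{equation}
where $\widehat{q_m}(\xi)=\widehat{\chi_0}(\xi)+\tfrac12(-1)^m(\widehat{\chi_0}(\xi-R)+\widehat{\chi_0}(\xi+R))$. Consider the band $|\xi-R|\le1$. There $|\widehat{q_m}|\gtrsim1$, the terms of (\ref{Psi}) have disjoint supports of area $4R^{-2}$, and $1_Q*1_Q\gtrsim R^2$ on these supports. There are at least $cR^2$ terms. Hence $\|K_{g_R}\|_{\HS}^2\gtrsim R^2$.

Next take $\zeta\in C_c^\infty(1/2,2)$ equal to $1$ on $[0.8,1.2]$. Let $\Psi$ be $\zeta(\xi/R)$ times the right side of (\ref{Psi}), on all of $\RR^2$. Up to a reflection, $K_{g_R}$ is a compression of convolution with $\Psi$. So $\|K_{g_R}\|_{\rm op}\le\sup|\widehat\Psi|$. Put $A_m(\xi)=\zeta(\xi/R)(\xi/R)^2\widehat{q_m}(\xi)$. Then
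\[
\widehat\Psi(y,b)=c_0R^{-2}\,\widehat\nu(b/R^2)\sum_m\widehat{A_m}(y+b\tau_m).
\]
Both $A_m$ and $A_m''$ are bounded in $L^1$, so $|\widehat{A_m}(y)|\lesssim(1+y^2)^{-1}$. The points $b\tau_m$ have spacing $|b|/R^2$, so the sum is $O(1+R^2/|b|)$. Also $|\widehat\nu(t)|\lesssim\min(|t|,1)$. Thus $\|K_{g_R}\|_{\rm op}\lesssim R^{-2}$.

If $K$ has rank $r$, projecting onto the orthogonal complement of its range gives
\[
\|K_{g_R}-K\|_{\HS}^2\ge\|K_{g_R}\|_{\HS}^2-r\|K_{g_R}\|_{\rm op}^2\ge cR^2-CrR^{-4}.
\]
This proves the second claim.
\end{IEEEproof}

\begin{theorem}\label{strip}
There is $c>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item Let $\phi$ be ReLU. Some $g\in\GG$ satisfies $\|F-g\|_\Omega\ge cN^{-5/12}$ for every $F\in\Sigma_N(\phi)$.
\item Let $\phi$ be logistic and let $A\ge1$. Some $g\in\GG$ satisfies $\|F-g\|_\Omega\ge c(N\log(NA))^{-5/12}$ for every $F\in\Sigma_N(\phi)$ with $\sum_j|\alpha_j|\le A$.
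\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may assume that $F\in L^2(\Omega)$, since otherwise the error is infinite. For ReLU, $\partial_s^2F(\cdot,\tau)$ is a sum of point masses, and
\[
\Phi_F(\xi,v)=-\sum_{a_j\ne0}\alpha_j|a_j|\,e^{i(b_jv+\theta_j\xi)/a_j}.
\]
So $K_F$ has rank at most $N$. Take $R=\lceil(N/c_1)^{1/6}\rceil$. Lemma \ref{hankel} gives $R\lesssim R^{7/2}\|F-g_R\|_\Omega$, which is the first claim.

For the logistic function, $\widehat{\phi'}(t)=\pi t/\sinh\pi t$, and
\[
\Phi_F(\xi,v)=-i\sum_{a_j\ne0}\alpha_j\operatorname{sgn}(a_j)\,\xi\,\widehat{\phi'}(\xi/a_j)\,e^{i(b_jv+\theta_j\xi)/a_j}.
\]
The function $z/\sinh z$ is bounded in the sectors $|\arg(\pm z)|\le\pi/6$. So $\xi\widehat{\phi'}(\xi/a_j)$ is holomorphic and $O(R)$ in the disc $|\xi-R|\le R/2$, uniformly in $a_j$. Replace it by its Taylor polynomial at $R$ of degree $k-1$. The error for $|\xi-R|\le0.2R$ is $O(2^{-k}R)$. This gives an operator $K$ of rank at most $Nk$ with $\|K_F-K\|_{\HS}\lesssim2^{-k}AR^3$.

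Take $k=\lceil2\log_2(NA)\rceil$ and $R=\lceil(Nk/c_1)^{1/6}\rceil$. Then $2^{-k}AR^2\to0$ as $N\to\infty$, uniformly in $A\ge1$. Lemma \ref{hankel} again gives $\|F-g_R\|_\Omega\gtrsim R^{-5/2}$.
\end{IEEEproof}

At the cost of a logarithm, one surface serves for all $N$.

\begin{corollary}
There is $g\in\GG$ such that, for all large $N$, every ReLU network $F$ with $N$ units satisfies $\|F-g\|_\Omega\ge cN^{-5/12}(\log N)^{-3}$.
\end{corollary}
\begin{IEEEproof}
Let $t_k=1-1/k$ and $\lambda_k=t_{k+1}-t_k$. Put
\[
g(s,\tau)=G(s)+c_0\sum_{k\ge3}\lambda_k\,U_{2^k}\bigl(s,(\tau-t_k)/\lambda_k\bigr).
\]
Since $\sum\lambda_k\le1$, the proof of Lemma \ref{example} shows that $g\in\GG$. On $[t_k,t_{k+1}]$ only the $k$th term depends on $\tau$, and terms independent of $\tau$ do not affect $\Psi_u$. Rescaling this interval to $[0,1]$ gives $\|F-g\|_\Omega\gtrsim\lambda_k^{3/2}2^{-5k/2}$ whenever $N\le c_12^{6k}$. Take the least such $k$.
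\end{IEEEproof}

\subsection{Positive moneyness and the tail}
The preceding proof uses the error for all real $s$. To work on $\Omega_W$, we construct test functions that are almost orthogonal to a given network and are concentrated on $\Omega_W$.

Fix a Schwartz function $\rho$ with $\widehat\rho\in C_c^\infty(1/2,2)$ and $\widehat\rho(1)=1$. Fix $H_0\in C_c^\infty(2,3)$ with $\int H_0=1$. For $H\in C_c^\infty(2,3)$, define
\[
k_H(x,t)=\int H(\beta)\,\rho(x-\beta t)\,d\beta,\qquad h_H=\partial_tk_H .
\]
These are Schwartz functions, because their Fourier transforms are smooth and compactly supported. We have
\begin{equation}\label{fourierh}
\widehat{h_H}(\xi,-\beta\xi)=-2\pi i\beta H(\beta)\widehat\rho(\xi).
\end{equation}
By the projection slice theorem, for all real $\beta$,
\begin{equation}\label{slice}
\int h_H(y+\beta t,t)\,dt=-2\pi i\beta H(\beta)\rho(y),\qquad\int h_H(x,t)\,dx=0 .
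\end{equation}
The next lemma removes prescribed slopes from $H_0$. This spreads $h_H$ in the direction $t>0$ only.

\begin{lemma}\label{notch}
Let $\lambda\ge1$ and $\beta_1,\dots,\beta_J\in[2,3]$. There is $H\in C_c^\infty(2,3)$ that vanishes at every $\beta_j$ and satisfies $\|H-H_0\|_\RR^2\lesssim J/\lambda$. Moreover, for every $n$,
\begin{align}
|k_H(x,t)|+|h_H(x,t)|&\le C_n\bigl(1+\dist(x,[2,3]t)\bigr)^{-n},\label{d1}\\
|h_H(x,t)|&\le C_n(\lambda/t)^n\quad(t>0),\label{d2}\\
|h_H(x,t)|&\le C_n|t|^{-n}\quad(t<0),\label{d3}
\end{align}
with $C_n$ independent of $\lambda$, $J$ and the $\beta_j$.
\end{lemma}
\begin{IEEEproof}
Take $H=H_0\Pi$, where
\[
\Pi(\beta)=\prod_{j=1}^J\frac{\beta-\beta_j}{\beta-\beta_j+2i/\lambda}.
\]
This function is holomorphic with $|\Pi|\le1$ for $\operatorname{Im}\beta\ge-1/\lambda$. At infinity, $1-\Pi=2iJ/(\lambda\beta)+O(\beta^{-2})$. Closing the contour in the upper half-plane gives
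\[
\int_\RR|1-\Pi|^2\le2\int_\RR\operatorname{Re}(1-\Pi)=4\pi J/\lambda .
\]
The bound (\ref{d1}) follows from $|H|\le|H_0|$. For the other two bounds, put $Y(\beta)=\beta H_0(\beta)$ and write
\[
h_H(x,t)=\frac{-i}{2\pi}\int\xi\,\widehat\rho(\xi)\,\widehat{Y\Pi}(\xi t)\,e^{i\xi x}d\xi .
\]
Cauchy's estimates give $|\Pi^{(n)}|\le n!\lambda^n$ on $\RR$. So $|\widehat{Y\Pi}(y)|\le C_n(\lambda/|y|)^n$, which proves (\ref{d2}).

For $y\le-1$, use a smooth frequency cutoff to write $Y=Y_1+Y_2$, with $\widehat{Y_1}$ supported in $[-|y|/2,|y|/2]$ and $\|Y_2\|_{L^1}\le C_n|y|^{-n}$. The poles of $\Pi$ lie in the lower half-plane, so $\widehat\Pi$ is supported in $[0,\infty)$. Hence $\widehat{Y_1\Pi}(y)=0$ and $|\widehat{Y\Pi}(y)|\le C_n|y|^{-n}$. This proves (\ref{d3}) for $t\le-2$. For $-2<t<0$ it follows from (\ref{d1}).
\end{IEEEproof}

\begin{proposition}\label{key}
Let $\phi$ satisfy (H2), and let $\gamma>0$ and $0<\eps<1$. There are $c,C>0$ such that the following holds for all large $R$. Suppose that $2\le W\le R^2$ and
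\[
\vartheta:=\frac{R^{2\eps}N}{WR^4}\le c .
\]
Then every $F\in\Sigma_N(\phi)$ with parameters at most $R^\gamma$ in absolute value satisfies
\[
R^{-5/2}\le C\|F-g_R\|_{\Omega_2}+C\vartheta^{1/2}\|F-g_R\|_{\Omega_W}.
\]
\end{proposition}
\begin{IEEEproof}
Use the coordinates $x=Rs$ and $t=R^3\tau$. Then $\Omega_W$ becomes $\Omega_W'=[0,WR]\times[0,R^3]$, and $L^2$ norms are multiplied by $R^2$. Extend $F$ and $g_R$ to the plane by their formulas. As $N\le R^6$, both are bounded by $R^C(1+|x|+|t|)$.

Call a quantity \emph{negligible} if it is $O(R^{-n})$ for every $n$, uniformly in $W$ and $F$. Say that $h$ is \emph{concentrated} on a set if the integral of $(1+|x|+|t|)|h|$ over the complement is negligible.

\emph{Step 1: choice of points.} Consider the points $P=(l,Rm)$, where $l$ is an integer in $[0.9R,1.1R]$ and $m$ is as in Section \ref{test}. Their number is comparable to $R^3$. For each $\beta\in[2,3]$, the numbers
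\[
y_P(\beta)=l-\beta Rm
\]
are at least $1$ apart. Indeed, two points with different $m$ give a difference of at least $1.8R$.

Each unit of $F$ either does not depend on $x$ or has the form $\phi(a(x-\beta t-d))$ with $a\ne0$. Call the latter \emph{close} to $P$ if $\beta\in[2,3]$ and $|d-y_P(\beta)|\le R^\eps$. A unit is close to at most $3R^\eps$ points. So at least half of the points have at most $CNR^{\eps-3}$ close units. We keep only these points.

For each of them, apply Lemma \ref{notch} to the slopes of its close units, with $\lambda=WR^{1-\eps}$. Call the result $H_P$, and put $h_P=h_{H_P}(\cdot-P)$. Then
\begin{equation}\label{small}
\|H_P-H_0\|_\RR^2\lesssim\vartheta .
\end{equation}

\emph{Step 2: concentration.} The function $h_{H_P}$ is concentrated on
\[
\{(x,t):\ -R/100\le t\le WR/100,\ \ \dist(x,[2,3]t)\le R/100\}.
\]
For $t$ in the stated range this follows from (\ref{d1}). For other $t$, take the geometric mean of (\ref{d1}) with (\ref{d2}) or (\ref{d3}), and note that $\lambda/(WR)=R^{-\eps}$. Since $2\le W\le R^2$, the translate of this set by $P$ lies in $\Omega_W'$. So $h_P$ is concentrated on $\Omega_W'$.

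\emph{Step 3: $\int Fh_P$ is negligible.} By (\ref{slice}), units independent of $x$ contribute zero. For any other unit, put $d'=d-y_P(\beta)$. Its integral against $h_P$ is
\[
-2\pi i\beta H_P(\beta)\int\phi(a(y-d'))\,\rho(y)\,dy .
\]
This vanishes unless $\beta\in(2,3)$ and $|d'|>R^\eps$. In that case $|a|$ and $|ad'|$ are $O(R^\gamma)$, because $-ad'$ is the argument of the unit at $P$. By (H2), the $n$th derivative of $\phi(a(y-d'))$ is at most $C_nR^{\gamma+1-n\eps}$ on $|y|\le R^\eps/2$.

Insert a smooth cutoff that is supported in this interval and equals $1$ on its middle half. Since $\rho$ has Schwartz primitives of every order, repeated integration by parts shows that the inner part is negligible. The outer part is negligible by the decay of $\rho$.

\emph{Step 4: $|\int g_Rh_P|\gtrsim R^{-2}$.} Integration by parts in $t$ gives
\[
\int g_Rh_P=-c_0R^{-2}\sum_{m'}\int\chi_0(x/R)\bigl(1+(-1)^{m'}\cos x\bigr)\,k_{H_P}\bigl(x-l,R(m'-m)\bigr)\,dx .
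\]
On the support of $\chi_0(x/R)$ we have $|x-l|\le0.6R$. So the terms with $m'\ne m$ are negligible by (\ref{d1}). For $m'=m$, we have $k_{H_P}(x-l,0)=\rho(x-l)\int H_P$, and $\chi_0(x/R)=1$ for $|x-l|\le0.15R$. Since $\widehat\rho(0)=\widehat\rho(-1)=0$ and $\widehat\rho(1)=1$, this integral equals $\frac12(-1)^me^{-il}\int H_P$ up to a negligible error. By (\ref{small}), $|\int H_P|\ge1/2$ if $c$ is small.

\emph{Step 5: summation.} For any functions $E_P\in C_c^\infty(2,3)$, formula (\ref{fourierh}) gives
\begin{equation}\label{bessel}
\Bigl\|\sum_Ph_{E_P}(\cdot-P)\Bigr\|_{\RR^2}^2
=\int_2^3\beta^2\!\int\Bigl|\sum_PE_P(\beta)e^{-i\xi y_P(\beta)}\Bigr|^2\xi|\widehat\rho(\xi)|^2d\xi\,d\beta
\lesssim\sum_P\|E_P\|_\RR^2 .
\end{equation}
The last step is Schur's test for fixed $\beta$: the $y_P(\beta)$ are separated, and the Fourier transform of $\xi|\widehat\rho|^2$ decays rapidly.

By Steps 3 and 4, there are numbers $z_P$ of modulus one such that $h=\sum z_Ph_P$ satisfies $|\int(g_R-F)h|\gtrsim R^3R^{-2}=R$. Write $h=h^0+h^1$, where $h^0=\sum z_Ph_{H_0}(\cdot-P)$. Since $h_{H_0}$ is a fixed Schwartz function, $h^0$ is concentrated on $\Omega_2'$. By Step 2, $h^1$ is concentrated on $\Omega_W'$. By (\ref{small}) and (\ref{bessel}), $\|h^0\|_{\RR^2}\lesssim R^{3/2}$ and $\|h^1\|_{\RR^2}\lesssim\vartheta^{1/2}R^{3/2}$. Absorbing negligible terms, we obtain
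\[
R\lesssim R^{3/2}R^2\bigl(\|F-g_R\|_{\Omega_2}+\vartheta^{1/2}\|F-g_R\|_{\Omega_W}\bigr),
\]
which is the assertion.
\end{IEEEproof}

\begin{theorem}\label{tail}
Let $\phi$ satisfy (H2), and let $\gamma>0$ and $0<\eps<1/5$. For all large $N$, the following hold.
\begin{enumerate}
\item For each $2\le W\le\infty$ there is $g\in\GG$ such that every $F\in\Sigma_N^\gamma(\phi)$ satisfies
\[
\|F-g\|_{\Omega_W}\ge N^{-\eps}\min\{(W/N)^{5/8},N^{-5/12}\}.
\]
\item For each $\delta\in[N^{-5/8},N^{-5/12-\eps}]$ there is $g\in\GG$, vanishing outside $\Omega_2$, such that every $F\in\Sigma_N^\gamma(\phi)$ with $\|F-g\|_{\Omega_2}\le\delta$ satisfies
\[
\|F-g\|_{\Omega_\infty\setminus\Omega_2}\ge N^{-\eps}\,\delta^{-1/5}N^{-1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We apply Proposition \ref{key} with $6\gamma$ and $\eps/3$ in place of $\gamma$ and $\eps$. In both parts we shall have $N^{1/6}\le R\le N$, so the bound on the parameters holds.

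For the first part we may assume that $W\le N^{1/3}$. Take $R=\lceil N^{\eps/3}(N/W)^{1/4}\rceil$. Then $W\le R^2$ and $\vartheta\le N^{-2\eps/3}$. Hence $\|F-g_R\|_{\Omega_W}\gtrsim R^{-5/2}\gtrsim N^{-5\eps/6}(W/N)^{5/8}$.

For the second part, let $C$ be the constant of the proposition. Take $R=\lfloor(2C\delta)^{-2/5}\rfloor$ and $W=R^2$. Then $R\gtrsim N^{1/6+2\eps/5}$, so $\vartheta\lesssim N^{2\eps/3-12\eps/5}\to0$. Since $C\delta\le R^{-5/2}/2$, the proposition gives
\[
\|F-g_R\|_{\Omega_W}\gtrsim\vartheta^{-1/2}R^{-5/2}=R^{1/2-\eps/3}N^{-1/2}\gtrsim N^{-\eps/3}\delta^{-1/5}N^{-1/2}.
\]
As $\vartheta\to0$, the left side also exceeds $2\delta$. So at least half of this norm remains when $\Omega_2$ is removed.
\end{IEEEproof}

\begin{corollary}\label{summary}
Let $\phi$ satisfy (H1) and (H2), and let $\gamma\ge\gamma_0$ and $0<\eps<1/5$. There is $C$ such that the following hold for all large $N$. The infima are over $F\in\Sigma_N^\gamma(\phi)$.
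\begin{enumerate}
\item For $2\le W\le\infty$,
\[
N^{-\eps}\le\frac{\sup_{g\in\GG}\inf_F\|F-g\|_{\Omega_W}}{\min\{(W/N)^{5/8},N^{-5/12}\}}\le C .
\]
\item For $CN^{-5/8}\le\delta\le N^{-5/12-\eps}$,
\[
N^{-\eps}\le\frac{\sup_{g\in\GG}\inf\{\|F-g\|_{\Omega_\infty}:\ \|F-g\|_{\Omega_2}\le\delta\}}{\delta^{-1/5}N^{-1/2}}\le C .
\]
\item There is $g\in\GG$ such that every minimizer of $\|F-g\|_{\Omega_2}$ over $\Sigma_N^\gamma(\phi)$ has error at least $C^{-1}N^{-3/8-\eps}$ on $\Omega_\infty\setminus\Omega_2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The lower bounds in the first two parts are Theorem \ref{tail}. Let $C_1\ge1$ be a constant for Theorem \ref{upper}. For the upper bounds, apply that theorem with the window $\min(W,N^{1/3})$ in the first part, and with the window $N(\delta/C_1)^{8/5}$ in the second. For the third part, Theorem \ref{upper} shows that a minimizer has error at most $\delta=C_1(2/N)^{5/8}$ on $\Omega_2$. Apply the second part of Theorem \ref{tail} with this $\delta$.
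\end{IEEEproof}

Since $3/8<5/12$, the last part shows that, among networks with polynomially bounded weights, exact least squares near the money can lose a power of $N$ in the tail. It loses against another network of the same width, and it does so where the true time value is zero.

\section{Conclusion}
This paper gives a quantitative and model-free form of the approximation theorem of Qu and Wang. For arbitrage-free time values with a moment bound of order $p>3/2$, and for logistic, ReLU and similar activations, we have shown the following.
\begin{itemize}
\item A shallow network with $N$ units achieves the error $O(N^{-5/12})$ in $L^2(\RR\times[0,1])$. For ReLU, this worst-case order is exact with arbitrary weights.
\item For polynomially bounded weights, the worst-case exponent is $5/8$ on a fixed range of moneyness. It falls to $5/12$ once the range has length $N^{1/3}$.
\item For the same networks, an error $\delta$ between these two rates near the money costs a worst-case tail error $\delta^{-1/5}N^{-1/2}$, up to factors $N^\eps$.
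\end{itemize}
Expressivity on the entire domain therefore guarantees that a network with accurate tails exists, but the best fit near the money need not be that network. These results concern approximation and say nothing about the speed of training. We have not removed the factor $N^\eps$ or the bound on the weights from Theorem \ref{tail}. We also do not know whether $5/12$ remains optimal for logistic networks with unrestricted output weights.

\begin{thebibliography}{99}
\bibitem{HLP} J. M. Hutchinson, A. W. Lo, and T. Poggio, ``A nonparametric approach to pricing and hedging derivative securities via learning networks,'' \emph{J. Finance}, vol. 49, 1994.
\bibitem{BS} F. Black and M. Scholes, ``The pricing of options and corporate liabilities,'' \emph{J. Political Economy}, vol. 81, 1973.
\bibitem{QW} Y. Qu and M.-X. Wang, ``The option pricing model based on time values: an application of the universal approximation theory on unbounded domains,'' arXiv:1910.01490.
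\bibitem{Kellerer} H. G. Kellerer, ``Markov-Komposition und eine Anwendung auf Martingale,'' \emph{Math. Ann.}, vol. 198, 1972.
\bibitem{RufWang} J. Ruf and W. Wang, ``Neural networks for option pricing and hedging: a literature review,'' \emph{J. Comput. Finance}, vol. 24, 2020.
\bibitem{Dugas} C. Dugas, Y. Bengio, F. B\'elisle, C. Nadeau, and R. Garcia, ``Incorporating second-order functional knowledge for better option pricing,'' \emph{Adv. Neural Inf. Process. Syst.}, vol. 13, 2001.
\bibitem{Ackerer} D. Ackerer, N. Tagasovska, and T. Vatter, ``Deep smoothing of the implied volatility surface,'' arXiv:1906.05065.
\bibitem{AFNO} A. Kratsios, Y. Limmer, H. Buehler, B. Horvath, and R. Saqur, ``AFNO: Universal certifiably-arbitrage-free operator learning framework for European call-price surfaces,'' arXiv:2611.12899.
\bibitem{Grohs} P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger, ``A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black-Scholes partial differential equations,'' arXiv:1809.02362.
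\bibitem{Elbrachter} D. Elbr\"achter, P. Grohs, A. Jentzen, and C. Schwab, ``DNN expression rate analysis of high-dimensional PDEs: application to option pricing,'' arXiv:1809.07669.
\bibitem{Gonon} L. Gonon and C. Schwab, ``Deep ReLU network expression rates for option prices in high-dimensional, exponential L\'evy models,'' arXiv:2101.11897.
\bibitem{WQ} M.-X. Wang and Y. Qu, ``Approximation capabilities of neural networks on unbounded domains,'' arXiv:1910.09293.
\bibitem{Nuland} T. D. H. van Nuland, ``Noncompact uniform universal approximation,'' arXiv:2308.03812.
\bibitem{Neufeld} A. Neufeld and P. Schmocker, ``Universal approximation results for neural networks with non-polynomial activation function over non-compact domains,'' arXiv:2410.14759.
\bibitem{Abdeljawad} A. Abdeljawad and T. Dittrich, ``Weighted Sobolev approximation rates for neural networks on unbounded domains,'' arXiv:2411.04108.
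\bibitem{Nguyen} H. D. Nguyen, J. Westerhout, T. Nguyen, and X. Guo, ``Whole-space approximation and regression with ReLU networks,'' arXiv:2612.13351.
\bibitem{Petrushev} P. P. Petrushev, ``Approximation by ridge functions and neural networks,'' \emph{SIAM J. Math. Anal.}, vol. 30, 1998.
\bibitem{Murata} N. Murata, ``An integral representation of functions using three-layered networks and their approximation bounds,'' \emph{Neural Networks}, vol. 9, 1996.
\bibitem{Candes} E. J. Cand\`es, ``Harmonic analysis of neural networks,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 6, 1999.
\bibitem{Barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Makovoz} Y. Makovoz, ``Random approximants and neural networks,'' \emph{J. Approx. Theory}, vol. 85, 1996.
\bibitem{Lowther} G. Lowther, ``Fitting martingales to given marginals,'' arXiv:0808.2319.
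\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{YWang} Y. Wang, ``Sharp approximation rates for shallow ReLU neural networks on critical Besov classes,'' arXiv:2609.06418.
\bibitem{CRR} J. C. Cox, S. A. Ross, and M. Rubinstein, ``Option pricing: a simplified approach,'' \emph{J. Financial Economics}, vol. 7, 1979.
\end{thebibliography}

\end{document}
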